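# A SHORT PROOF OF THE SMALL-GAIN THEOREM FOR COUPLED RETARDED FUNCTIONAL DIFFERENTIAL EQUATIONS AND FUNCTIONAL DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the small-gain theorem of Karafyllis, Pepe and Jiang for a Retarded Functional Differential Equation (RFDE) in feedback with a Functional Difference Equation (FDE). The theorem assumes weighted input-to-output estimates with continuous gains and state bounds for both subsystems, a time-varying small-gain condition, and a bound on the output of the loop. It concludes that the loop has the Weighted Input-to-Output Stability property. Our proof takes two limits in one inequality for an envelope of the solutions, and it treats the uniform and non-uniform cases together. It also gives formulas for the gain and for the dependence on the initial time.

## 1. Introduction

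This paper concerns the feedback loop formed by the RFDE

$$\dot x_1(t)=f_1\big(t,d(t),T_{r_1}(t)x_1,u(t),v_1(t)\big),\qquad Y_1(t)=H_1\big(t,T_{r_1}(t)x_1\big)\tag{1.1}$$

and the FDE

$$x_2(t)=f_2\big(t,d(t),P(t)x_2,u(t),v_2(t)\big),\qquad Y_2(t)=H_2\big(t,P(t)x_2\big).\tag{1.2}$$

Here $T_r(t)x$ is the history of $x$ on $[t-r,t]$, and $P(t)x_2:=T_{r_2-\tau(t)}(t-\tau(t))x_2$ is the history of $x_2$ on $[t-r_2,t-\tau(t)]$. The interconnection and its output are

$$v_1=Y_2,\qquad v_2=Y_1,\qquad Y(t)=H\big(t,T_{r_1}(t)x_1,T_{r_2}(t)x_2\big).\tag{1.3}$$

We call (1.1)–(1.3) system $\Sigma$. The disturbance $d$ takes values in a non-empty set $D\subseteq\Re^l$, the input $u$ in $U\subseteq\Re^m$, the output $Y_i$ in $S_i\subseteq\Re^{k_i}$, and $Y$ in a normed linear space. The sets $U,S_1,S_2$ contain $0$. All inputs are measurable and locally bounded, with $v_1$ taking values in $S_2$ and $v_2$ in $S_1$. The state at the initial time $t_0\ge0$ is

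$$x_0=(x_{10},x_{20})\in C^0([-r_1,0];\Re^{n_1})\times L^\infty([-r_2,0];\Re^{n_2}).$$

The standing hypotheses are the following.

**(A1)** The function $\tau:\Re^+\to(0,r_2]$ is continuous.

**(A2)** Both right-hand sides in (1.2) are measurable in $t$ whenever $x_2,d,u,v_2$ are measurable and locally bounded.

**(A3)** The maps $H_1,H_2,H$ are continuous, bounded on bounded sets, and zero at zero histories.

**(A4)** For some $b\in K^+$, $\kappa\in K_\infty$ and for $i=1,2$,
$$|f_i(t,d,\varphi,u,v)|\le\kappa(b(t)\|\varphi\|)+\kappa(b(t)|u|)+\kappa(b(t)|v|).$$

**(A5)** On each bounded set of points $(t,\varphi,\tilde\varphi,u,v)$ there is $L\ge 0$, independent of $d$, with
$$(\varphi(0)-\tilde\varphi(0))'\big(f_1(t,d,\varphi,u,v)-f_1(t,d,\tilde\varphi,u,v)\big)\le L\|\varphi-\tilde\varphi\|^2 .$$

These are hypotheses (R1-8) of [7] without the continuity requirements on $f_1$. We do not need those, because solvability of (1.1) is part of the hypotheses of the theorem.

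**Motivation and earlier work:**

Loops of this kind represent neutral equations and certain hyperbolic partial differential equations [7]. The main result of Karafyllis, Pepe and Jiang [7, Theorem 3.1] is a small-gain criterion for the Weighted Input-to-Output Stability (WIOS) of $\Sigma$, that is, for an estimate

$$\|Y(t)\|\le\sigma\big(\beta(t_0)\|x_0\|,t-t_0\big)+\sup_{[t_0,t]}\gamma(\delta|u|),\qquad t\ge t_0,\tag{1.4}$$

with $\sigma\in KL$, $\gamma\in N$ and $\beta,\delta\in K^+$. They deduce it from the abstract small-gain theorem of Karafyllis and Jiang [6], after two preliminary theorems that place $\Sigma$ in the abstract framework.

The method goes back to Jiang, Teel and Praly [4]; see [5] for an earlier non-uniform version and [9] for a recent survey. The argument closest to ours is that of Ingalls and Sontag [2, Theorem 1], who work with a scalar inequality in maximum form and a state bound. They construct recursive sequences of waiting times and state bounds, prove decay by induction, and convert an $\varepsilon$–$\delta$ statement into a $KL$ estimate. Mironchenko [8] proves global stability and an asymptotic gain property for bounded inputs, extends the latter to all inputs, and applies a superposition theorem. Both results concern estimates that are uniform in the initial time.

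Our proof covers weights and non-uniform estimates with no recursive sequences, no superposition theorem and no factorization lemma for time-dependent bounds. It studies one function $\omega(R,T)$, the largest value of a scalar signal $V$ after elapsed time $T$, for initial data of size at most $R$. Two choices in its definition do the work.

* Only values of $V$ above the input threshold are counted. The input is then automatically bounded, and it drops out of the small-gain inequality.
* In the non-uniform case, the size of the initial data includes a factor $\ell(t_0)\to\infty$. Solutions that start late then have small initial states, so only bounded initial times need a decay argument.

The decay of $\omega$ follows from the single inequality (3.15). This treatment of the input and the initial time is the contribution of the paper; the other ingredients are known. Restarting the subsystem estimates at an intermediate time and splitting a sum by means of $\rho$ come from [4]. Taking a maximum after rescaling by an intermediate function is modelled on [3]. Passing to the limit in a small-gain inequality is the method of [1], and discarding large inputs by means of the stability estimate appears in [8, Lemma 3.7]. The method of steps and the averaging in Section 2 are standard.

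Section 2 contains two elementary lemmas, and Section 3 states and proves the theorem. Section 4 gives two examples that test its limits, and Section 5 concludes. The full definition of WIOS is in the Appendix.

**Notations**

* $\Re^+=[0,\infty)$, $|\cdot|$ is the Euclidean norm, a prime denotes transposition, and $\mathrm{id}$ is the identity on $\Re^+$.
* $T_r(t)x$ is the function $\theta\mapsto x(t+\theta)$ on $[-r,0]$. As in [7], $L^\infty$ consists of bounded measurable functions, defined everywhere. Histories carry the supremum norm, and $\|x_0\|=\|x_{10}\|+\|x_{20}\|$.
* In a solution, $x_1$ is locally absolutely continuous on $[t_0,\infty)$ and satisfies (1.1) a.e., while $x_2$ is measurable, locally bounded and satisfies (1.2) for every $t>t_0$.
* $K^+$ consists of the positive continuous functions on $\Re^+$. As in [6], $N$ consists of the continuous non-decreasing functions $\Re^+\to\Re^+$ that vanish at $0$; see Remark 3.2(b). Its strictly increasing members form $K$, and the unbounded members of $K$ form $K_\infty$.
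* A continuous function $\sigma$ is in $KL$ if each $\sigma(\cdot,t)$ is in $K$ and each $\sigma(s,\cdot)$ is non-increasing with limit $0$.

## 2. Preliminary Results

The loop is well posed because, on short time intervals, it is a cascade.

**Lemma 2.1:** *Assume (A1-5), and suppose that (1.1) has a solution on $[t_0,\infty)$ for all initial data and inputs. Then $\Sigma$ has a unique solution on $[t_0,\infty)$ for all $t_0,x_0,u,d$, and $0$ is a robust equilibrium point of $\Sigma$.*

**Proof:** Fix $\bar t>0$ and put $\eta=\min_{[0,\bar t]}\tau>0$. Every subinterval of $[0,\bar t]$ splits into at most $\lceil\bar t/\eta\rceil$ steps $[s,s']$ of length at most $\eta$. It therefore suffices to treat one step, with the state at time $s$ given.

On the step we have $t-\tau(t)\le s$, so $P(t)x_2$ is a piece of the given history. Thus $v_1=Y_2$ is known, and it is measurable and bounded by (A2) and (A3). Extend it by zero and solve (1.1). By (A5), two solutions satisfy
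$$\tfrac{d}{dt}|x_1-\tilde x_1|^2\le2L\|T_{r_1}(t)(x_1-\tilde x_1)\|^2,$$
so they coincide by Gronwall's lemma. Now $v_2=Y_1$ is known and continuous. Hence (1.2) is an explicit formula for $x_2$ on $(s,s']$, which is measurable and bounded by (A2) and (A4).

For robustness, write $o(1)$ for a quantity that tends to $0$ with $\sup|u|$ and the norm of the state at time $s$, uniformly over times, steps and disturbances. By (A3) and compactness of $[0,\bar t]$, we have $v_1=o(1)$. Let $X(t)=\|T_{r_1}(t)x_1\|$. While $X\le1$, (A4) and (A5) with $\tilde\varphi=0$ give $\frac{d}{dt}|x_1|^2\le2LX^2+o(1)$, and so
$$X^2(t)\le o(1)+2L\int_s^tX^2 .$$
Gronwall's lemma yields $X=o(1)$. In particular, for small data the continuous function $X$ does not reach $1$ during the step. Then $v_2=o(1)$ by (A3), and $x_2=o(1)$ by (A4). ◁

The second lemma is proved in the Appendix.

**Lemma 2.2:** *Let $\omega:\Re^+\times\Re^+\to\Re^+$ be non-decreasing in its first argument and non-increasing in its second. Suppose that $\omega(R,0)\to0$ as $R\to0^+$, and that $\omega(R,T)\to0$ as $T\to\infty$ for each $R$. Then $\omega\le\sigma$ for some $\sigma\in KL$.*

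## 3. Stability Results

The following is Theorem 3.1 of [7], with formula (3.5) added.

**Theorem 3.1:** *Let $\Sigma$ satisfy (A1-5) and the following hypotheses.*

**(H1), (H2)** *For $i=1$ and $i=2$, respectively, there are*
$$\sigma_i\in KL,\qquad \beta_i,\mu_i,c_i,\delta_i,\delta_i^u,q_i^u\in K^+,\qquad \gamma_i,\gamma_i^u,a_i,p_i,p_i^u\in N$$
*such that, for all $t_0,x_{i0},v_i,u,d$, the solution of subsystem (1.i) exists on $[t_0,\infty)$ and satisfies there*

$$|Y_i(t)|\le\sigma_i\big(\beta_i(t_0)\|x_{i0}\|,t-t_0\big)+\sup_{[t_0,t]}\gamma_i(\delta_i|v_i|)+\sup_{[t_0,t]}\gamma_i^u(\delta_i^u|u|),\tag{3.1}$$

$$\beta_i(t)\|T_{r_i}(t)x_i\|\le\max\Big\{\mu_i(t-t_0),\,c_i(t_0),\,a_i(\|x_{i0}\|),\,\sup_{[t_0,t]}p_i(|v_i|),\,\sup_{[t_0,t]}p_i^u(q_i^u|u|)\Big\}.\tag{3.2}$$

**(H3)** *There are $\rho\in K_\infty$, $a\in N$, $M>0$ and a choice $(i,j)\in\{(1,2),(2,1)\}$ such that, with $g_k=\gamma_k+\rho\circ\gamma_k$, for all $t,s\ge0$,*

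$$\delta_i(t)\le M,\tag{3.3a}$$
$$g_i\Big(\delta_i(t)\,g_j\big(s\max_{[0,t]}\delta_j\big)\Big)\le s,\tag{3.3b}$$
$$\|Y\|\le a\big(|Y_i|+\gamma_i(\delta_i(t)|Y_j|)\big).\tag{3.3c}$$

*In (3.3c), $Y,Y_1,Y_2$ are the values of $H,H_1,H_2$ at time $t$ and an arbitrary state.*

*Then $\Sigma$ has the WIOS property from $u$, with some gain $\gamma\in N$ and the weight*

$$\delta=\max\{\delta_1^u,\delta_2^u,q_1^u,q_2^u\}.\tag{3.4}$$

*If $\beta_1,\beta_2,c_1,c_2,\delta_1,\delta_2$ are bounded, then $\Sigma$ has the Uniform WIOS (UWIOS) property with the same gain and weight.*

*More precisely, let $\ell:\Re^+\to[1,\infty)$ be continuous, and suppose that either*

*(i) $\ell(t)\to\infty$ as $t\to\infty$, or*

*(ii) $\ell\equiv1$ and $c_1,c_2,\delta_1,\delta_2$ are bounded.*

*Then (1.4) holds for some $\sigma\in KL$, with $\gamma$ independent of $\ell$ and with*

$$\beta=\ell\cdot\max\{1,\beta_1,\beta_2\}.\tag{3.5}$$

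**Proof:** Lemma 2.1 provides global solutions and the robust equilibrium point. From here on the two subsystems play symmetric roles, so we take $(i,j)=(1,2)$ in (H3). Fix $\ell$ as in (i) or (ii), and define

$$\begin{gathered}h=\mathrm{id}+\rho,\qquad \lambda=(\mathrm{id}+\tfrac34\rho)\circ h^{-1},\\ \alpha(s)=s+g_1\big(M(s+\rho^{-1}(s))\big),\qquad \psi(s)=h\big(\rho^{-1}(4\alpha(s))\big),\\ \hat\sigma=\psi(2\max\{\sigma_1,\sigma_2\}),\qquad\hat\gamma=\psi(2\max\{\mathrm{id},\gamma_1^u,\gamma_2^u\}).\end{gathered}\tag{3.6}$$

Then $\hat\sigma\in KL$ and $\lambda,\hat\gamma\in K_\infty$, and $\lambda(s)<s$ for $s>0$. Along a solution of $\Sigma$, put

$$\begin{gathered}z=\gamma_1(\delta_1|Y_2|),\qquad V=\max\{|Y_1|,\ z+\tfrac12\rho(z)\},\\ \xi(t)=\max_{i=1,2}\beta_i(t)\|T_{r_i}(t)x_i\|,\qquad w(t)=\sup_{[t_0,t]}\delta|u|.\end{gathered}\tag{3.7}$$

The function $V$ is locally bounded by (A3), and $w$ is non-decreasing. By (3.3c), $\|Y\|\le a(2V)$, so it is enough to estimate $V$.

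**Fact I:** *For $t_0\le s\le t$,*

$$V(t)\le\max\Big\{\lambda\big(\sup_{[s,t]}V\big),\ \hat\sigma(\xi(s),t-s),\ \hat\gamma(w(t))\Big\}.\tag{3.8}$$

To prove this, write $W=\sup_{[s,t]}V=h(k)$ and $\Delta=\max_{[0,t]}\delta_2$. Put
$$E=2\max_{i=1,2}\max\big\{\sigma_i(\xi(s),t-s),\ w(t),\ \gamma_i^u(w(t))\big\},$$
so that (3.8) reads $V(t)\le\max\{\lambda(W),\psi(E)\}$. From time $s$ on, each $x_i$ solves its subsystem, driven by the output of the other. Hence (3.1) with initial time $s$ gives

$$|Y_1(t)|\le E+\sup_{[s,t]}z,\qquad |Y_2(t)|\le E+\gamma_2(\Delta W).\tag{3.9}$$

At any point of $[s,t]$ where $z>k$, we have $z\le W-\frac12\rho(z)\le k+\frac12\rho(k)$. Thus $|Y_1(t)|\le E+k+\frac12\rho(k)$.

If $E\le\rho(\gamma_2(\Delta W))$, then $|Y_2(t)|\le g_2(\Delta W)$. In this case (3.3b) gives $h(z(t))=g_1(\delta_1(t)|Y_2(t)|)\le W$, that is, $z(t)\le k$. Otherwise $|Y_2(t)|\le E+\rho^{-1}(E)$, and (3.3a) gives $h(z(t))\le\alpha(E)$. In both cases,

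$$V(t)\le\alpha(E)+k+\tfrac12\rho(k).\tag{3.10}$$

If $4\alpha(E)\le\rho(k)$, the right-hand side is at most $\lambda(W)$. If not, then $V(t)\le W=h(k)\le\psi(E)$. This proves Fact I.

Apply Fact I with $s=t_0$ at each point of $[t_0,t]$ and take the supremum. This supremum is finite and $\lambda<\mathrm{id}$ away from $0$, so the term with $\lambda$ can be dropped:

$$V(t)\le\max\{\hat\sigma(\xi(t_0),0),\ \hat\gamma(w(t))\}.\tag{3.11}$$

**Fact II:** *For each $Q\ge1$ there is $B(Q)<\infty$ such that $\xi(s)\le B(Q)$ for every solution and every $s\ge t_0$ with*
$$\max\{\ell(t_0),\ \beta(t_0)\|x_0\|,\ w(s),\ s-t_0\}\le Q .$$

Indeed, $\|x_0\|$ and $\xi(t_0)$ are at most $Q$ by (3.5). The numbers $c_1(t_0)$, $c_2(t_0)$ and $\max_{[t_0,s]}\delta_2$ are bounded in terms of $Q$. In case (ii) this is assumed. In case (i) it holds because $\ell(t_0)\le Q$ confines $t_0$ to a bounded interval. On $[t_0,s]$, (3.11) bounds $|Y_1|$, and then (3.1) with $i=2$ bounds $|Y_2|$. Finally, (3.2) bounds $\xi(s)$. All these bounds depend only on $Q$, which proves Fact II.

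If $t_0$, $s-t_0$, $\|x_0\|$ and $\sup|u|$ are bounded, then one $Q$ serves in Fact II and the $\beta_i(s)$ are bounded away from zero. So $\Sigma$ is robustly forward complete, and only (1.4) remains to be proved.

For $R,T\ge0$, call a pair consisting of a solution and a time $t$ *$(R,T)$-admissible* if

$$\beta(t_0)\|x_0\|\le R,\qquad t\ge t_0+T,\qquad V(t)>\hat\gamma(w(t)).\tag{3.12}$$

Let $\omega(R,T)$ be the supremum of $V(t)$ over these pairs, with $\sup\emptyset=0$. It is non-decreasing in $R$ and non-increasing in $T$. By its definition, every solution satisfies

$$V(t)\le\max\big\{\omega(\beta(t_0)\|x_0\|,t-t_0),\ \hat\gamma(w(t))\big\},\qquad t\ge t_0.\tag{3.13}$$

For an admissible pair, (3.5) gives $\xi(t_0)\le R/\ell(t_0)$, so (3.11) yields

$$\hat\gamma(w(t))<V(t)\le\hat\sigma(R/\ell(t_0),0)\le\hat\sigma(R,0).\tag{3.14}$$

In particular $\omega(R,T)\le\hat\sigma(R,0)$.

**Fact III:** *For each $R\ge0$, the limit $\omega_\infty=\lim_{T\to\infty}\omega(R,T)$ is zero.*

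Take any $Q\ge\max\{1,R\}$ with $\hat\gamma(Q)\ge\hat\sigma(R,0)$, any $T\ge Q$, and any $(R,T)$-admissible pair. By (3.14), $w(t)\le Q$.

If $\ell(t_0)>Q$, then (3.14) gives $V(t)\le\hat\sigma(R/Q,0)$.

If $\ell(t_0)\le Q$, put $s=t_0+Q\le t$. Then $\xi(s)\le B(Q)$ by Fact II, and $\sup_{[s,t]}V\le\max\{\omega(R,Q),\hat\gamma(w(t))\}$ by (3.13). Since $\lambda\le\mathrm{id}$, Fact I gives
$$V(t)\le\max\{\lambda(\omega(R,Q)),\ \hat\sigma(B(Q),T-Q),\ \hat\gamma(w(t))\}.$$
The last entry can be dropped because the pair is admissible.

Taking the supremum over all admissible pairs, we obtain

$$\omega(R,T)\le\max\big\{\hat\sigma(R/Q,0),\ \lambda(\omega(R,Q)),\ \hat\sigma(B(Q),T-Q)\big\}.\tag{3.15}$$

Let $T\to\infty$ and then $Q\to\infty$. The result is $\omega_\infty\le\lambda(\omega_\infty)$, so $\omega_\infty=0$. This proves Fact III.

The function $a(2\omega)$ now satisfies the hypotheses of Lemma 2.2, so it lies below some $\sigma\in KL$. Put $\gamma=a(2\hat\gamma)\in N$. From $\|Y\|\le a(2V)$ and (3.13),

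$$\|Y(t)\|\le\sigma\big(\beta(t_0)\|x_0\|,t-t_0\big)+\gamma(w(t)).$$

This is (1.4), since $\gamma$ is continuous and non-decreasing.

The choice $\ell(t)=1+t$ is always allowed and gives WIOS. If $\beta_1,\beta_2,c_1,c_2,\delta_1,\delta_2$ are bounded, choose $\ell\equiv1$. Then $\beta$ is bounded, and absorbing its bound into $\sigma$ gives UWIOS. ◁

**Remark 3.2:**

(a) The gain $\gamma=a(2\hat\gamma)$ is given explicitly by (3.6). It depends only on $a,\rho,M,\gamma_1^u,\gamma_2^u$ and the gain $\gamma_i$ selected in (H3). It does not involve $\sigma_1,\sigma_2$ or the state bounds (3.2).

(b) The notation list of [7] omits continuity from the definition of $N$, although it is required in [6], from which the theorem is derived. The proof above also covers discontinuous functions, provided that $a$ and the gain $\gamma_i$ selected in (H3) are continuous at zero. Indeed, $\psi$ is then increasing, unbounded and continuous at zero, and nothing more about it is used. The only change is in the last step, where $\gamma(w(t))\le\sup_{[t_0,t]}\gamma(2\delta|u|)$ gives the gain $s\mapsto\gamma(2s)$. Example 4.1 shows that the statement is false if either of these two continuity conditions is dropped.

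## 4. Illustrating Examples

Both examples are scalar, have no $u$ or $d$, and take $r_1=r_2=1$ and $\tau\equiv\frac12$. They share the FDE

$$x_2(t)=e^{-1}x_2(t-1),\qquad Y_2(t)=x_2(t-1).\tag{4.1}$$

Induction over unit intervals gives $|x_2(t)|\le e^{-(t-t_0)}\|x_{20}\|$ for $t\ge t_0-1$. Hence (H2) holds with $\sigma_2(s,t)=se^{1-t}$, $\gamma_2=0$, $a_2=\mathrm{id}$ and all $K^+$ functions equal to $1$. With $\delta_1\equiv1$ and $(i,j)=(1,2)$, conditions (3.3a,b) hold for every $\gamma_1$.

**Example 4.1 (continuity at zero is needed):** Let
$$\dot x_1=0,\qquad Y_1=0,\qquad Y(t)=\min\{1,e^t|x_2(t-1)|\}.$$
Then (H1) holds with any $\gamma_1$. Let $\chi(0)=0$ and $\chi(s)=1$ for $s>0$. Inequality (3.3c) holds with $(a,\gamma_1)=(\chi,\mathrm{id})$, and also with $(a,\gamma_1)=(\mathrm{id},\chi)$. However, the solution $x_2(t)=e^{-t}$ has $Y\equiv1$, so (1.4) fails. ◁

**Example 4.2 (the condition $\ell\to\infty$ cannot be weakened in general):** Let
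$$\dot x_1=-x_1+e^t\max\{0,|v_1|-1\},\qquad Y=Y_1=\min\{1,|x_1|\},$$
and put $\bar v=\sup_{[t_0,t]}|v_1|$. If $\bar v\le1$, then $Y_1(t)\le e^{-(t-t_0)}\|x_{10}\|$. Otherwise $Y_1(t)\le\bar v$. So (3.1) holds with $\beta_1=\delta_1\equiv1$ and $\gamma_1=\mathrm{id}$. Moreover,
$$\|T_1(t)x_1\|\le\|x_{10}\|+e^t\bar v\le2\max\{\|x_{10}\|,\ e^{3t_0},\ e^{3(t-t_0)},\ \bar v^3\},$$
which is (3.2) with an unbounded $c_1$. Hypothesis (H3) holds with $a=\mathrm{id}$. Thus Theorem 3.1 gives (1.4) with $\beta=\ell$, for every continuous $\ell\ge1$ that tends to infinity.

Conversely, start from $x_{10}\equiv0$ and $x_{20}\equiv2$. Then $v_1=2$ on $[t_0,t_0+1]$, so $x_1(t_0+1)=e^{t_0}\sinh1$. Since the forcing term is non-negative, $x_1(2t_0+1)\ge\sinh1>1$. Any estimate (1.4) therefore implies $1\le\sigma(2\beta(t_0),t_0+1)$ for all $t_0$. This forces $\beta(t_0)\to\infty$. ◁

## 5. Conclusions

The small-gain theorem of [7] follows from the scalar estimate (3.8), a finite-time state bound, and two limits in (3.15). The only outside tool beyond elementary analysis is Gronwall's lemma. The same argument gives the uniform and the non-uniform conclusion. It also shows that, under (A1-5) and (H1-3), the loop adds to the subsystems' dependence on the initial time only a factor that may diverge arbitrarily slowly.

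## Appendix

**Definition of WIOS and UWIOS (following [6,7]):** Suppose that $\Sigma$ has unique global solutions. Causality, the semigroup property and the "Boundedness Implies Continuation" property required in [6,7] are then automatic.

* The origin is a *robust equilibrium point* if, for all $\varepsilon,T>0$, there is $\varepsilon'>0$ such that $t_0\le T$ and $\|x_0\|+\sup|u|<\varepsilon'$ imply that the state has norm less than $\varepsilon$ on $[t_0,t_0+T]$, for every $d$.
* $\Sigma$ is *robustly forward complete* if, for all $R,T>0$, the state is bounded on $[t_0,t_0+T]$, uniformly over $t_0\le T$, $\|x_0\|\le R$, $\sup|u|\le R$ and all $d$.
* $\Sigma$ has the *WIOS property* from $u$, with gain $\gamma\in N$ and weight $\delta\in K^+$, if it has both properties above and there are $\sigma\in KL$, $\beta\in K^+$ such that every solution satisfies (1.4). It has the *UWIOS property* if one can take $\beta\equiv1$.

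**Proof of Lemma 2.2:** Set $\omega(R,T)=\omega(R,0)$ for $T<0$. Being monotone in each variable, $\omega$ is bounded and Riemann integrable on compact rectangles. Define
$$\bar\omega(R,T)=\int_1^2\!\!\int_0^1\omega(rR,T-\theta)\,d\theta\,dr .$$
This function has the same monotonicity as $\omega$, and
$$\omega(R,T)\le\bar\omega(R,T)\le\omega(2R,T-1).$$
For $R>0$ it is the mean of $\omega$ over $[R,2R]\times[T-1,T]$, so it is continuous there. The upper bound shows that $\bar\omega(R,T)\to0$ as $T\to\infty$, and that $\bar\omega$ vanishes and is continuous at $R=0$. Hence $\sigma(R,T)=\bar\omega(R,T)+Re^{-T}$ belongs to $KL$ and dominates $\omega$. ◁
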